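# The Minimum Age of Information of Multi-Band Cognitive Radio Under a Collision Constraint in the Short-Slot Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

An IoT device reports its status over $N$ licensed bands and can sense one band per slot, without error. The primary users are unslotted, independent and statistically identical two-state Markov chains, and each limits the collisions it suffers. We determine the minimum average Age of Information (AoI) over all sensing and access policies, up to a factor $1+o(1)$, when the coherence time $1/\gamma$ of a band and an explicit *reserve size* $L$ both diverge. Roughly, $L$ is the number of idle bands that a full-speed scanner can keep track of. One boundary case is excluded, namely $L\sim\ln(1/\gamma)$ with $\gamma N\to\infty$.

There is a sharp threshold at $L=\ln(1/\gamma)$. If $L$ is smaller by a constant factor, the AoI of every policy grows as a power of the coherence time. If $L$ is larger by a constant factor, the minimum AoI stays bounded, provided the collision constraint allows a non-vanishing update rate. The optimum is attained asymptotically by a policy that keeps a reserve of idle bands and scans faster when the reserve falls short.

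For crowded spectrum, where $L$ is of order $\ln(1/\gamma)$ and $N$ is at least of order $1/\gamma$, and for a slack collision constraint, we also find the exact exponent of the tradeoff between throughput and AoI. In this regime myopic sensing and all throughput-optimal policies have AoI at least $\gamma^{-1+o(1)}$, even when the minimum AoI is bounded.

## I. Introduction

Cognitive radio lets an Internet of Things (IoT) device use licensed spectrum while its owner, the primary user (PU), is silent. For a monitoring device, the quality of this access is measured by the *Age of Information* (AoI), the time since the newest delivered update was generated [2]. Wang, Chen, Gu, Li and Vucetic [1] minimized the AoI of a slotted secondary IoT device (SIoT) that shares one band with an unslotted PU under a collision constraint. Their optimal policy is a randomized age threshold. They found that the AoI depends strongly on how quickly the PU alternates between its states, and proposed using this dependence to choose among bands.

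A device committed to one band must wait out every busy period of that band. A device that can retune need not wait, but it has to find the idle bands with a radio that sees one band at a time. The underlying question is how fresh such a device can keep its destination, and how it should sense to do so. This is a constrained, partially observed control problem whose state includes an $N$-dimensional belief.

For throughput, the classical answer is *myopic sensing*: stay on a band until it turns busy, and then search for another [3], [4]. Myopic sensing wastes few slots, but it wastes them consecutively, and the AoI cost of a gap is quadratic in its length. A device can instead search while its current band is still usable. The slots in which the collision constraint forbids transmission are available for this at no cost. We show that searching in advance can reduce the AoI from almost the coherence time to a constant, and we determine how much searching is needed.

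### A. Contributions

We use the model of [1] with $N$ independent, identical bands. The asymptotic results assume that the coherence time $1/\gamma$ and the reserve size $L$, defined in (2), tend to infinity. Write $c=\lim L/\ln(1/\gamma)$ and $\theta=\lim\gamma N$.

- We find the minimum AoI up to a factor $1+o(1)$, for every collision budget, whenever $(c,\theta)\ne(1,\infty)$ (Theorem 1). The formula has a phase transition at $c=1$. Above the transition it identifies the share of slots that must be reserved for scanning.
- We prove lower bounds for all policies and all parameter values (Theorem 2). They rest on an exact Poisson representation of the PU traffic, which replaces the belief vector by an additive quantity.
- We construct an explicit policy that meets these bounds asymptotically (Theorem 3). It combines an age threshold, round-robin scanning, and an alarm on the number of known idle bands.
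- For $0<c<\infty$, $\theta>0$ and a slack collision constraint, we find the optimal AoI exponent at each throughput below the maximum (Theorem 4). When $c>1$ in this regime, every throughput-optimal policy is worse than the optimum by a factor of at least $\gamma^{-1+o(1)}$.

### B. Related Work

Threshold policies minimize the AoI under a rate constraint on a memoryless link [5], and the function $G$ below is the optimal AoI of that problem. Single Markov channels are treated in [1], [6], [7]. Index policies for several devices, each with its own hidden Markov channel, are developed in [8]. In none of these works does a device search for spectrum. An unbounded gap between the throughput and AoI objectives was shown in [14] for power control over a cyclic satellite channel. The gap found here has a different cause, the cost of sensing.

Multi-band sensing has mainly been studied for throughput. Myopic sensing is optimal for identical, positively correlated channels [3], [4]. Periodic sensing was proposed for unslotted PUs in [10] and is throughput-optimal under tight collision constraints [11]. In [9], the age of channel observations is used to build a throughput index. Backup channel lists and proactive sensing are established engineering ideas [12], [13], and we do not claim them as new. To our knowledge, the minimum AoI over all sensing policies, the threshold and the tradeoff exponent have not been determined before.

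The Poisson representation in Lemma 2 is an instance of the infinitely divisible regenerative phenomena of Kendall [15]; see also [16]. We include its short proof.

## II. System Model and Problem Formulation

### A. PU Model

There are $N$ bands. Their occupancies are independent, stationary, continuous-time Markov chains that leave the idle state at rate $\alpha$ and the busy state at rate $\beta$. Put

$$\gamma=\alpha+\beta,\qquad p=\beta/\gamma,\qquad \rho=\beta/\alpha .$$

Thus $p$ is the idle probability and $1/\gamma$ is the coherence time in slots. Unlike [1], we do not require $\beta>\alpha$.

### B. SIoT Model

Slot $t$ is the interval $[t,t+1)$. At time $t$ the SIoT may sense one band, instantly and without error. If the band is idle, it may send a fresh update on that band. A collision occurs if the PU returns during the slot. Otherwise the update is delivered unless an independent outage occurs, which has fixed probability $\phi<1$. Given the past, a transmission therefore collides with probability $1-e^{-\alpha}$ and is delivered with probability

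$$q=(1-\phi)e^{-\alpha}.$$

Deliveries are acknowledged at the end of the slot. The SIoT knows the parameters, and its policy may be randomized and history dependent.

### C. PU Protection Requirement

Each PU tolerates on average $\eta_p$ collisions per busy-idle cycle. As in [1], this means at most $\eta_s=\eta_p/(1/\alpha+1/\beta)$ expected collisions per slot on each band. Summing over the bands shows that the long-run expected fraction of slots with a transmission is at most

$$r=\min\Big\{1,\ \frac{N\eta_s}{1-e^{-\alpha}}\Big\}.$$

Conversely, a policy that respects this budget protects every PU once the bands are relabeled uniformly at random at time $0$. We therefore work with $r\in(0,1]$.

### D. Problem Formulation

Let $\Delta(0)=1$. Set $\Delta(t+1)=1$ if slot $t$ delivers an update, and $\Delta(t+1)=\Delta(t)+1$ otherwise.

**Problem 1.** Find the infimum $\Delta^*$ of
$$\bar\Delta=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\Delta(t)$$
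over all policies whose expected transmission frequency has upper limit at most $r$.

The *throughput* of a policy is the lower limit of its expected number of deliveries per slot.

## III. Poisson Framework for the Minimum AoI

### A. Key Quantities

For a transmission frequency $f\in[0,1]$, define

$$g_1(f)=1,\qquad g_{j+1}(f)=g_j(f)-q\min\{f,g_j(f)\},\qquad G(f)=\sum_{j\ge1}g_j(f). \tag{1}$$

The *threshold rule of frequency $f>0$* draws an integer $\Gamma$ at time $0$ and after each delivery. The draws are independent, take at most two adjacent values, and have mean $1+(1-f)/(qf)$. An update is *due* in slot $t$ if $\Delta(t)\ge\Gamma$.

The spectrum enters through

$$\nu(a)=\ln(1+\rho e^{-\gamma a}),\qquad L=\sum_{j=0}^{N-1}\nu(j),\qquad \lambda=\nu(0)-\nu(N),\qquad D=\frac{e^{-L}}{\lambda}. \tag{2}$$

For small $p$, a scanner that cycles through the bands discovers new idle periods at rate about $\lambda$. On average, about $L$ of the periods it has discovered are still running. The term $D$ will be the AoI cost of occasionally running out of them.

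Finally, let $m(x,y)=x(1-e^{-y/x})$ and $\psi(u)=-\ln(1-u)-u$. For $\theta\in(0,\infty]$ and $x\in(0,1]$, define

$$I(x)=\frac1{1-e^{-\theta}}\ \inf_{0<\sigma<\theta}\Big\{\psi(e^{-\sigma})\,m(x,\theta)+1-e^{-\sigma}+e^{-\sigma}m(x,\theta-\sigma)\Big\}. \tag{3}$$

**Lemma 1.**

(a) Suppose that every due slot carries a transmission. Then the threshold rule has transmission frequency $f$ and average AoI
$$G(f)=\frac1{2qf}+\frac12+\frac{qf}2\Big(\frac{1-q}{q^2}+\xi(1-\xi)\Big),$$
where $\xi$ is the fractional part of $(1-f)/(qf)$.

(b) The function $\bar F=-\nu'/\beta$ is the tail of a distribution with hazard rate in $[\alpha,\gamma]$. For $h=\bar F$ and for $h=\nu$,
$$e^{-\gamma s}h(a)\le h(a+s)\le e^{-\alpha s}h(a),\qquad a,s\ge0. \tag{4}$$
Moreover $p\le\nu(0)\le(\gamma+1/N)L$. If $L\ge1$ and $\gamma\le1/3$, then $\gamma/3\le\lambda\le\gamma L$.

(c) $I$ is continuous, concave and nondecreasing, with $I(0+)=0$ and $I(x)\ge x$. If $\theta<\infty$, then $I(1)>1$. If $\theta=\infty$, then $I(x)=x-x\ln x$.

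*Proof.* See Appendix A. ∎

### B. The Minimum AoI

Write $\ell=\ln(1/\gamma)$. We consider sequences of systems with

$$\gamma\to0,\qquad L\to\infty,\qquad L/\ell\to c\in[0,\infty],\qquad \gamma N\to\theta\in[0,\infty]. \tag{5}$$

The last two limits always exist along a subsequence. The budget $r$ may vary arbitrarily along the sequence.

By Lemma 1(b), $D=\gamma^{c-1+o(1)}$ when $c<\infty$, and $D\to0$ when $c=\infty$. We call the spectrum *crowded* if $0<c<\infty$ and $\theta>0$. In that case Lemma 1(b) gives $\nu(0)=O(\gamma\ell)$, and hence

$$\alpha\sim\gamma,\qquad p\sim\rho\sim\frac{c\gamma\ell}{1-e^{-\theta}},\qquad \nu(a)\sim\rho e^{-\gamma a}\ \text{ uniformly in }a\ge0. \tag{6}$$

Suppose that $(c,\theta)\ne(1,\infty)$. If $1\le c<\infty$ and $\theta>0$, let $x^*\in(0,1)$ be the root of $cI(x)=1$. By Lemma 1(c), this root exists, is unique, and is at most $1/c$. In all other cases let $x^*=0$.

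**Theorem 1.** Under (5), if $(c,\theta)\ne(1,\infty)$, then
$$\Delta^*=(1+o(1))\Big[\,G\big(\min\{r,\,1-x^*\}\big)+\frac{e^{-L}}{\lambda}\,\Big]. \tag{7}$$

The proof is completed in Section IV-C.

If $c<1$, formula (7) gives $\Delta^*\ge\gamma^{-(1-c)+o(1)}$, whatever the budget. If $c>1$, the last term vanishes. The SIoT then does as well as on an always-available band, except that a share $x^*$ of its slots must go to scanning. This share costs nothing when the collision constraint already forces that much silence, that is, when $r\le1-x^*$.

### C. Poisson Representation of the PU Traffic

On each band, place intervals called *tokens*. Their starting points form a Poisson process of rate $\beta$ on $\mathbb R$, and their lengths are independent with tail $\bar F$. The mean number of tokens that start by time $\tau$ and end after time $\tau+a$ is $\beta\int_a^\infty\bar F=\nu(a)$.

**Lemma 2.** The union of the tokens has the law of the idle set of a band.

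We use this construction from now on. An *inspection* of a band at time $\tau$ reveals all tokens that have started on it by time $\tau$. The SIoT does not see tokens. However, its observations will always be functions of the revealed tokens and the outages.

Consider inspections at integer times, made in time order, each chosen from the earlier observations. Suppose that an inspection at time $\tau$ *counts* the newly revealed tokens that end after a prescribed time $y(\tau)\ge\tau$. Its *mass* is
$$\nu(y(\tau)-\tau)-\nu(y(\tau)-\tau'),$$
where $\tau'$ is the previous inspection time of that band, or $-\infty$ if there is none.

**Lemma 3.**

(a) Condition on the observations and on the revealed tokens, each cut off at the last inspection of its band. Then the tokens alive at those inspections have independent residual lengths, with hazard rates in $[\alpha,\gamma]$.

(b) Let $K$ and $Q$ be the total count and total mass of the inspections in a bounded period. Then, for $0<\varepsilon<1$ and $Q_0\ge0$,
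$$\mathbb EK=\mathbb EQ,\qquad \mathbb E\big[\mathbf 1\{K=0\}e^{Q}\big]=1,\qquad \mathbb P\big(K\le(1-\varepsilon)Q,\ Q\ge Q_0\big)\le e^{-\varepsilon^2Q_0/2}.$$
These relations also hold conditionally on everything revealed before the period, including the end points of those tokens.

*Proof of Lemmas 2 and 3.* See Appendix A. ∎

The *lag* $a_i(v)$ is the time at $v$ since the last inspection of band $i$. Put

$$M(v)=\sum_i\nu(a_i(v)),\qquad \Lambda(v)=\sum_i\big[\nu(a_i(v))-\nu(a_i(v)+1)\big].$$

Both are nonincreasing in each lag. In one time step, $M$ loses $\Lambda(v)$ and gains $\nu(0)-\nu(\tau-\tau')$ for each inspection at $\tau=v+1$. Therefore, with $y(\tau)=\max\{\tau,t\}$, the total mass of all inspections up to time $t+w$ is

$$M(t)+\sum_{t<\tau\le t+w}\big[\nu(0)-\nu(\tau-\tau')\big]=M(t+w)+\sum_{v=t}^{t+w-1}\Lambda(v). \tag{8}$$

### D. Lower Bounds

Fix a policy. Choose horizons $T\to\infty$ along which the expected transmission frequency converges to some $f$, and the expected frequency of $\{\Delta(t)\ge j\}$ converges to some $P_j$ for every $j$. By Fatou's lemma, $\bar\Delta\ge\sum_jP_j$.

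**Theorem 2.** For all parameter values and every policy:

(a) $P_j\ge g_j(f)$ for all $j\ge1$.

(b) $P_{w+1}\ge e^{-L-\lambda w}$ for all $w\ge0$.

(c) Let $\bar x=1-e^{-\alpha}f$ and $\mu_n=\rho\, m(\bar x,\gamma n)/(1-e^{-\gamma})+\rho L$. For integers $1\le s\le N$ and $w\ge1$,
$$-\ln P_{w+1}\le\big(-\ln(1-e^{-\alpha s})-e^{-\gamma s}\big)\mu_N+\rho\,\frac{1-e^{-\gamma s}}{1-e^{-\gamma}}+e^{-\alpha s}\mu_{N-s}+\rho w .$$

*Proof.* See Appendix B. ∎

Part (c) describes one way to run out of spectrum. Within $s$ slots all known idle periods end, and no replacement is found. A policy that transmits often has a small reserve, so this event is comparatively likely even if the policy reacts at once.

**Corollary 1.** In crowded spectrum, fix $x\in(0,1)$. Any policies with $f\ge1-x$ satisfy $\bar\Delta\ge\gamma^{cI(x)-1+o(1)}$.

*Proof.* Fix $\sigma\in(0,\theta)$, and take $s=\lfloor\sigma/\gamma\rfloor$ and $w=\lfloor1/\rho\rfloor=\gamma^{-1+o(1)}$. We have $\bar x\le x+\alpha$, and $m$ increases in its first argument. By (6), the bound in Theorem 2(c) is at most $(1+o(1))c\ell/(1-e^{-\theta})$ times the expression in braces in (3). Now use $\bar\Delta\ge wP_{w+1}$ and optimize over $\sigma$. ∎

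## IV. Analysis of the Reserve Policy

### A. Construction of the Policy

Fix constants $x,\varepsilon\in(0,1)$ and choose a frequency $f\in(0,1]$. Let $H=\lceil\ell^4\rceil$. Divide time into *frames* of $B=\lceil\ell^7\rceil$ slots, and group these into *rounds* of $\lceil1/(\gamma\ell B)\rceil$ frames. A round has $R\sim1/(\gamma\ell)$ slots and is either a *cruise* round or an *alert* round.

The *list* consists of the bands whose latest sensing result was idle. Updates become due according to the threshold rule of frequency $f$. In each slot the SIoT takes the first action below that applies.

1. **Audit.** In the last $H$ slots of a round, sense each listed band once, up to $H$ bands. Do nothing in any slots left over.
2. **Attempt.** If an update is due, the list is nonempty, and the attempt cap of the frame has not been reached, sense a listed band and transmit if it is idle. The cap is $\lfloor(1-x)B\rfloor-H$ in a cruise round and $2H$ in an alert round.
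3. **Scan.** Sense the next band in a fixed cyclic order. Only scans advance this order.

Suppose that a round starts at time $t_0$, and that the preceding audit found $Y$ idle bands. Let $\tau_i$ be the last time so far at which band $i$ was sensed, increased by one if the SIoT then transmitted. Put $M_0=\sum_i\nu(t_0-\tau_i)$.

The *adaptive rule* makes the round a cruise round if $Y\ge(1-\varepsilon)M_0$, and an alert round otherwise. The first round is an alert round. Thus the alarm compares the reserve with the size predicted by the recent sensing effort.

### B. Calculation of the Average AoI

**Theorem 3.** Assume (5). Assume also that either $N=1$, or $c<\infty$ and $N\le\ell/\gamma$. The reserve policy has transmission frequency at most $f$, and the following hold.

(a) If $c<1$ and all rounds are alert rounds, then $\bar\Delta\le(1+o(1))(G(f)+D)$.

(b) Let $c>0$ and $f\le1-x-\varepsilon$. Use only cruise rounds if $N\le\gamma^{-1/2}$, and use the adaptive rule otherwise. Then the throughput is at least $q(f-o(1))$, and
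$$\bar\Delta\le(1+o(1))(G(f)+D)+O(\gamma^{\kappa-1}).$$
Here $\kappa>0$ is any constant below $(1-\varepsilon)cI(x)$ if $\theta>0$, and any constant if $\theta=0$.

*Proof.* See Appendix C. ∎

The restriction $N\le\ell/\gamma$ costs nothing when $c<\infty$. If $N$ is larger, use only $N'=\lfloor\ell/\gamma\rfloor$ bands. Then $\rho=O(\gamma\ell)$ and $e^{-\gamma N'}=O(\gamma)$. Hence $L$ decreases by $O(\rho)=o(1)$, and $\lambda$ decreases by $O(\gamma\rho)=o(\lambda)$. The limits $c$ and $\theta$ are unchanged, and $D$ changes by a factor $1+o(1)$.

### C. Proof of Theorem 1

*Lower bound.* We first show that $f\le\bar f$, with $\bar f\in(0,1]$, implies

$$\bar\Delta\ge(1-o(1))\big(G(\bar f)+D\big). \tag{9}$$

If $\lambda>\bar fe^{-L/2}$, then $D\le e^{-L/2}/\bar f=o(G(\bar f))$, and Theorem 2(a) suffices. Otherwise put $J=\lceil e^{L/4}/\bar f\rceil$, so that $\lambda J\to0$. Apply Theorem 2(a) for $j\le J$ and Theorem 2(b) for larger $j$ to get
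$$\bar\Delta\ge\sum_{j\le J}g_j(\bar f)+e^{-\lambda J}D .$$
After at most $1/(q\bar f)+1$ steps, $g_j(\bar f)$ decays geometrically with ratio $1-q$. Hence $\sum_{j>J}g_j(\bar f)\to0$, which proves (9).

If $x^*=0$, take $\bar f=r$. If $x^*>0$, fix $0<\varepsilon<x^*$. Policies with $f\le1-x^*+\varepsilon$ satisfy (9) with $\bar f=\min\{r,1-x^*+\varepsilon\}$. A feasible policy with larger $f$ exists only if $r>1-x^*$, and then the right side of (7) is $\gamma^{-o(1)}$. By Corollary 1, the AoI of such a policy is at least a positive power of $1/\gamma$, because $cI(x^*-\varepsilon)<1$. Now let $\varepsilon\downarrow0$ and use the continuity of $G$ from Lemma 1(a).

*Upper bound.* If $c<1$, apply Theorem 3(a) with $f=r$.

If $1\le c<\infty$, choose $x\in(x^*,1)$ and take $f=\min\{r,1-x-\varepsilon\}$. For small $\varepsilon$, Theorem 3(b) allows $\kappa>1$. Let $\varepsilon\downarrow0$ and then $x\downarrow x^*$.

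If $c=\infty$, fix $C>1$ and keep the smallest number $N'$ of bands whose reserve size $L'$ is at least $C\ell$. Pass to a subsequence along which (5) holds for the reduced system, and along which either $N'=1$ throughout or $N'\ge2$ throughout. In the first case, Theorem 3(b) applies with $\theta=0$ and any $x$. In the second case $L'\le2C\ell$, so the result for finite $c$ applies, with $x^*\le1/C$. Both cases give
$$\Delta^*\le(1+o(1))\,G(\min\{r,1-1/C\}).$$
Let $C\to\infty$. ∎

## V. Throughput-Optimal Policy

On a single band, the age-optimal policy of [1] either exhausts the collision budget or transmits at every opportunity. It therefore also maximizes throughput. With many bands the two objectives conflict, and the next theorem quantifies the conflict. It includes the case $(c,\theta)=(1,\infty)$.

**Theorem 4.** Assume (5), crowded spectrum and $r=1$. For $x\in(0,1)$, let $\Delta^*(x)$ be the infimum of the AoI over policies with throughput at least $q(1-x)$. Then
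$$\lim\frac{\ln\Delta^*(x)}{\ln(1/\gamma)}=\max\{0,\ 1-c,\ 1-cI(x)\}.$$

*Proof.* The three lower bounds follow from $\bar\Delta\ge1$, Theorem 2(b) and Corollary 1. For the upper bound, apply Theorem 3(b) with $x'<x$ in place of $x$, and with $f=1-x'-\varepsilon>1-x$. Then let $\varepsilon\downarrow0$ and $x'\uparrow x$. ∎

The proof shows that the maximum throughput is $q(1-o(1))$. Since $I(0+)=0$, we obtain the following.

**Corollary 2.** Under the assumptions of Theorem 4, every sequence of policies that asymptotically maximizes throughput has $\bar\Delta\ge\gamma^{-1+o(1)}$. If $c>1$, then $\Delta^*$ nevertheless stays bounded.

For myopic sensing, no assumption on the budget or the access rule is needed. Call a policy *reactive* if it senses in every slot and leaves a band only after sensing it busy. The round-robin form of myopic sensing in [3], [4] is reactive.

**Lemma 4.** Let $\chi=(1-p)(1-e^{-\gamma})$. For all parameter values, every reactive policy satisfies
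$$\bar\Delta\ge1+\frac{\chi}{p(\chi+p)}.$$

*Proof.* After a busy result, every band was either last seen busy or never sensed. So the next result is busy with conditional probability at least $1-p$. After an idle result, the next result is busy with probability $\chi$.

The probability $z_t$ of a busy result in slot $t$ therefore satisfies $z_{t+1}\ge(1-p)z_t+\chi(1-z_t)$. Its time average has lower limit at least $\chi/(\chi+p)$. Finally, $\mathbb P(\Delta(t+w)>w)\ge z_t(1-p)^{w-1}$ for $w\ge1$. Average over $t$ and sum over $w$. ∎

In crowded spectrum, (6) shows that this bound has order $1/(\gamma\ell^2)$. Periodic sensing does no better in exponent. Its sensing order is fixed, so $f\le p$, and Theorem 2(a) gives $\bar\Delta\ge1/(2p)$.

## VI. Numerical Results

Table I evaluates Theorem 1 for $\theta=\infty$, $\phi=0$ and $r=1$. Here $x^*$ solves $x-x\ln x=1/c$.

**Table I. Scanning share and limiting minimum AoI.**

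| $c$ | 1.01 | 1.1 | 1.5 | 2 | 4 |
|---|---|---|---|---|---|
| $x^*$ | 0.86 | 0.61 | 0.30 | 0.19 | 0.07 |
| $\lim\Delta^*$ | 4.15 | 1.82 | 1.30 | 1.19 | 1.07 |

At $c=2$, giving up about 19% of the throughput yields an AoI of about 1.19 slots. The AoI of myopic sensing diverges in every column. These entries are limits, not simulation results. The frame and audit lengths in Section IV were chosen to simplify the proof and would need tuning in a finite system.

## VII. Conclusions

For identical Markov bands with error-free sensing, we have determined the minimum AoI under a collision constraint in the short-slot, large-reserve limit. Freshness depends on whether the reserve that one radio can maintain exceeds the logarithm of the coherence time. In crowded spectrum, maintaining it takes a definite share of the slots, which throughput-optimal policies do not spend when the collision constraint is slack.

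In the boundary case $(c,\theta)=(1,\infty)$, we have obtained the tradeoff exponent but not the leading-order AoI. That case remains open, as do heterogeneous bands and sensing errors.

## Appendix A: Proof of Lemmas 1, 2 and 3

*Lemma 1(a).* The time $X$ between deliveries is $\Gamma-1$ plus an independent geometric variable of mean $1/q$. Thus $\mathbb EX=1/(qf)$ and $\operatorname{Var}X=(1-q)/q^2+\xi(1-\xi)$. The renewal-reward theorem gives frequency $f$ and AoI $\mathbb E[X(X+1)]/(2\mathbb EX)$, which is the stated expression.

For each $j$, either all transmissions occur at ages at least $j$, or all slots with age at least $j$ carry a transmission. So the stationary tail probabilities of the age satisfy recursion (1), and their sum is $G(f)$.

*Lemma 1(b).* Differentiation gives $\bar F(a)=\gamma/(\alpha e^{\gamma a}+\beta)$. Its hazard rate is $\alpha\gamma e^{\gamma a}/(\alpha e^{\gamma a}+\beta)\in[\alpha,\gamma]$. This proves (4) for $\bar F$, and integration proves it for $\nu$.

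Next, $\nu(0)=-\ln(1-p)\ge p$, and
$$L\ge\nu(0)\,\frac{1-e^{-\gamma N}}{\gamma}\ge\frac{\nu(0)N}{1+\gamma N}.$$
Finally, $\lambda=\sum_{j<N}[\nu(j)-\nu(j+1)]$ lies between $(1-e^{-\alpha})L$ and $\gamma L$, and its first term is at least $\beta e^{-\gamma}$. Hence $\lambda\ge e^{-\gamma}\max\{\alpha,\beta\}\ge\gamma/3$.

*Lemma 1(c).* The function $m$ is concave and nondecreasing in $x\in(0,\infty)$. So the infimum in (3) has the same properties, and is continuous. The choice $\sigma=x$ shows that $I(0+)=0$.

For $x\le1$ we have $m(x,y)\ge x(1-e^{-y})$, so the expression in braces is at least $x(1-e^{-\theta})$. For $x=1$ it equals $(1+\psi(e^{-\sigma}))(1-e^{-\theta})$, so $I(1)=1+\psi(e^{-\theta})$. For $\theta=\infty$ it equals $y-x\ln y$ with $y=1-e^{-\sigma}$, and the infimum is $x-x\ln x$. ∎

*Lemma 2.* Let $t_1<\dots<t_n$. Classify the tokens by the first of these times that they cover. The probability that none of the times is covered is then
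$$e^{-\nu(0)}\prod_{k<n}e^{\nu(t_{k+1}-t_k)-\nu(0)}=\frac\alpha\gamma\prod_{k<n}\frac{\alpha+\beta e^{-\gamma(t_{k+1}-t_k)}}{\gamma}.$$
This is the probability that the Markov chain is busy at all these times. By inclusion-exclusion, all finite-dimensional distributions agree. ∎

*Lemma 3.* Each inspection is chosen from the cut-off data and independent randomness. Induct on the inspections, using the independent increments of a Poisson process and the independence of token lengths. Given the cut-off data, the unrevealed tokens remain Poisson. Independently of them, each token alive at its last inspection has its original length law, conditioned on survival so far. This proves (a).

It also shows that, given the past and all revealed end points, the next count is Poisson with mean equal to its mass. So $K-Q$ is a martingale, and so is $z^Ke^{(1-z)Q}$ for $0\le z\le1$. The first two claims of (b) follow, the second with $z=0$. For the third, take $z=1-\varepsilon$ and use Markov's inequality with $\varepsilon+(1-\varepsilon)\ln(1-\varepsilon)\ge\varepsilon^2/2$. ∎

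## Appendix B: Proof of Theorem 2

*(a)* Each transmission is delivered with conditional probability $q$. The frequency of transmissions at ages at least $j$ is at most $\min\{f,P_j\}$. Hence $P_{j+1}\ge P_j-q\min\{f,P_j\}$. The right side is nondecreasing in $P_j$, so the claim follows by induction.

For (b) and (c), treat a sensing in slot $v$ as one inspection at time $v+1$. This reveals all the spectrum information that the SIoT can obtain in that slot. The finite lags are distinct nonnegative integers, and $\nu$ is decreasing and convex. Therefore
$$M(v)\le L,\qquad\Lambda(v)\le\lambda .$$

*(b)* Count with $y(\tau)=\max\{\tau,t\}$ up to time $t+w$. A delivery in a slot $v\in[t,t+w)$ almost surely requires a token on the sensed band that covers $v+1$. Such a token is counted. By (8), the total mass is at most $L+\lambda w$. Lemma 3(b) gives $\mathbb P(\Delta(t+w)>w)\ge e^{-L-\lambda w}$ for every $t$.

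*(c)* Put $u=e^{-\alpha s}$. Let $M_n(t)$ be the sum of the $n$ largest terms of $M(t)$. Condition on the cut-off data at time $t$. Let $\pi_k$ be the conditional probability that revealed token $k$ ends after $t$, and put $K_t=\sum_k\pi_k$. By Lemma 3(b), $\mathbb EK_t=\mathbb EM(t)$.

By Lemma 3(a), all these tokens end by time $t+s$ with conditional probability at least
$$\prod_k(1-u\pi_k)\ge(1-u)^{K_t}.$$

Now condition on their end points as well. Count the inspections in $(t,t+s+w]$ with $y(\tau)=\max\{\tau,t+s\}$. Their mass is at most
$$M(t+s)-\sum_i\nu(a_i(t)+s)+w\nu(0).$$
At time $t+s$, the $s$ smallest lags contribute at most $\sum_{j<s}\nu(j)$ to $M$. The other $N-s$ bands have not been inspected since $t$, so they contribute at most $uM_{N-s}(t)$. By (4), the subtracted sum is at least $e^{-\gamma s}M(t)$.

If the old tokens end by $t+s$ and no new token is counted, there is no delivery in the slots $[t+s,t+s+w)$. Lemma 3(b) therefore gives $\mathbb P(\Delta(t+s+w)>w)\ge\mathbb Ee^{-Z_t}$, where
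$$Z_t=-K_t\ln(1-u)-e^{-\gamma s}M(t)+\sum_{j<s}\nu(j)+uM_{N-s}(t)+w\nu(0).$$
Apply Jensen's inequality over both the randomness and $t$. The resulting coefficient of $\mathbb EM(t)$ is $-\ln(1-u)-e^{-\gamma s}>0$. Since $\nu(j)\le\rho e^{-\gamma j}$, it remains to prove that, along the chosen horizons,

$$\limsup\frac1T\sum_{t<T}\mathbb EM_n(t)\le\mu_n . \tag{10}$$

A band that was idle at its last inspection has a token with $\pi_k\ge e^{-\gamma a_i(t)}$. Its contribution to $M_n(t)$ is thus at most $\rho\pi_k$. Together, these bands contribute at most $\rho\,\mathbb EK_t\le\rho L$ in expectation.

Let $n_T$ be the number of inspections before $T$ that find a busy band. A transmission without collision gives an inspection that finds an idle band. Hence $\limsup\mathbb En_T/T\le\bar x$.

The $k$th busy inspection supplies one of the $n$ smallest lags for some number $d_k$ of consecutive times before $T$, beginning with its own time. We have $\sum_kd_k\le nT$. By concavity, the total contribution of these inspections is at most
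$$\frac{\rho}{1-e^{-\gamma}}\sum_k(1-e^{-\gamma d_k})\le\frac{\rho T}{1-e^{-\gamma}}\,m(n_T/T,\gamma n).$$
Since $m$ is concave and nondecreasing in its first argument, (10) follows. ∎

## Appendix C: Proof of Theorem 3

Here a sensing in slot $v$ is an inspection at time $v$, and a transmission is a second inspection at time $v+1$. A band is therefore listed as long as a token revealed on it in an earlier slot is alive.

Call a quantity *negligible* if it is $O(\gamma^k)$ for every $k$, and *rare* if it is $O(\gamma^k)$ for some $k>0$. All estimates are uniform in time after an initial period, which does not affect long-run averages. Put

$$b=3B,\qquad\delta=\ell^{-3/2},\qquad W=\lceil N/x\rceil+2B,\qquad w_1=\lceil\ell^8/\gamma\rceil .$$

The hypotheses and Lemma 1(b) give $Np=O(\ell^2)$ and $\gamma W=O(\ell)$. Under the adaptive rule they also give $N\nu(0)=O(\ell^2)$ and $\nu(0)=O(\gamma^{1/2}\ell)$.

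Let $V(t)=\Delta(t)-\Gamma$, where $\Gamma$ is the current threshold. For $w\ge0$, the event $V(t)\ge w$ means that an update is due in slots $t-w,\dots,t$ and is not delivered before slot $t$. Put $S_w=\limsup_t\mathbb P(V(t)\ge w)$.

### Step 1: Lags and list size

Every frame contains at least $xB$ scans, and any $N$ consecutive scans visit distinct bands. The ordered lags $a_{(0)}\le\dots\le a_{(N-1)}$ therefore satisfy

$$a_{(j)}\le(j+1)/x+2B\le W. \tag{11}$$

Using (4) and $\sum_{j<N}\nu(j/x)\ge x\int_0^N\nu\ge xe^{-\gamma}L$, we obtain

$$M(v)\ge(x-o(1))L. \tag{12}$$

These bounds use only scans made before the current slot, so they also apply to $M_0$.

Call a time $v$ *fast* if $a_{(j)}(v)\le j+\delta/\gamma$ for all $j$. At a fast time, (4) gives $M(v)\ge e^{-\delta}L$ and $\Lambda(v)\ge e^{-\delta}\lambda$. If $N\le\gamma^{-1/2}$, every time is fast by (11).

An alert frame contains at least $B-3H$ scans, and $NH/B=O(\ell^{-2}/\gamma)$. So $v$ is also fast if no cruise round meets $[v-W_0,v)$, where $W_0=N+\lceil\delta/\gamma\rceil$.

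A listed band was idle at some moment in the last $W$ slots. This has probability at most $p(1+\gamma W)$, independently across bands. The expected number of such bands is $O(\ell^3)$. By the Chernoff bound, the list has more than $H$ bands with probability at most $2^{-H}$, which is negligible.

### Step 2: Tail of the waiting time

We prove that, uniformly in $0\le w\le w_1$,

$$S_{b+w}\le\exp\big(-e^{-2\delta}(L+\lambda w)\big)+O(\gamma^\kappa). \tag{13}$$

Here $\kappa$ is as in part (b). In part (a) it is arbitrary.

Fix $t$. Call a token *useful* if it is first revealed at a time $\tau\le t+w$ and ends after $\max\{\tau,t\}+b$.

Suppose that $V(t+w+b)\ge w+b$ and a useful token exists. Then there is a full frame in $[t,t+w+b)$ during which the list is nonempty and an update is due but not delivered. This frame begins with $2H$ consecutive attempts. An attempt that finds a busy band removes it from the list. So either the list had more than $H$ bands, or $H$ consecutive transmissions failed. Both events have negligible probability, even after a union bound over the frames.

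It remains to bound the probability that no useful token exists. By (4), the delay $b$ reduces each mass by a factor of at most $e^{\gamma b}\le e^{\delta}$. If the times $t,\dots,t+w$ are all fast, (8) shows that the useful mass is at least $e^{-2\delta}(L+\lambda w)$. Lemma 3(b) then gives the first term of (13).

A time that is not fast can occur only under the adaptive rule. In that case some cruise round meets $[t-W_0,t+w)$. Let $t_0$ be the start of the last such round. There are $O(\ell^9)$ possible values of $t_0$. Fix one of them and put
$$t_1=\max\{t_0,t\},\qquad s=t_1-t_0\le N+o(1/\gamma),\qquad u=e^{-\gamma(s+b+H)} .$$
We must bound the probability of the following joint event:

- the round starting at $t_0$ is a cruise round;
- all later rounds starting before $t_1$ are alert rounds;
- no token revealed by time $t_1$ ends after $t_1+b$.

Condition on the cut-off data at the moment when the type of the round is chosen. Each of the $Y\ge(1-\varepsilon)M_0$ audited idle bands had a live token at a time no earlier than $t_0-H$. By Lemma 3(a), all these tokens end by $t_1+b$ with probability at most
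$$(1-u)^{(1-\varepsilon)M_0}.$$

Next condition on the end points of the revealed tokens. Count the subsequent inspections up to time $t_1$ with $y(\tau)=t_1+b$. Their mass is nonnegative, and by (4) it is at least
$$e^{-\gamma b}M(t_1)-e^{-\alpha(s+b)}M_0=M(t_1)-uM_0-o(1).$$
The equality uses $M(t_1),M_0\le N\nu(0)=O(\ell^2)$ and the fact that $\beta(s+b)+\gamma H+\gamma b$ is rare.

On the event under study, all but $R+O(sH/B+B)=o(1/\gamma)$ slots of $[t_0,t_1)$ are scans. Before $t_0$, every frame has at least $xB$ scans. Hence, uniformly in $j$,
$$a_{(j)}(t_1)\le\min\{j,s\}+(j-s)^+/x+o(1/\gamma).$$
Let $\underline M$ be the resulting deterministic lower bound on $M(t_1)$. The mass is at least $(1-\varepsilon)(\underline M-uM_0)-o(1)$. By Lemma 3(b), the conditional probability of the joint event is at most

$$\exp\Big(-(1-\varepsilon)\big[\psi(u)M_0+\underline M\big]+o(1)\Big). \tag{14}$$

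To bound (14) uniformly in $s$, it suffices to consider subsequences along which $\gamma s\to\sigma\in[0,\theta]$.

If $\sigma=0$, then $\psi(u)\to\infty$, and (12) makes (14) negligible. This covers $\theta=0$.

If $\sigma>0$, the spectrum is crowded. By (6), (11) and the definition of $\underline M$,
$$M_0\ge\frac\rho\gamma\big(m(x,\theta)-o(1)\big),\qquad \underline M\ge\frac\rho\gamma\big(1-e^{-\sigma}+e^{-\sigma}m(x,\theta-\sigma)-o(1)\big),$$
where the term $e^{-\sigma}m(x,\theta-\sigma)$ is zero if $\sigma=\theta$. By (3), the bracket in (14) is at least $(cI(x)-o(1))\ell$. A union bound over $t_0$ proves (13).

### Step 3: The far tail

Condition on any SIoT history in which an update is due at time $v$. We claim that it remains undelivered for $w_1$ more slots with probability at most $1/2$.

Apply the useful-token argument with $t=v+\lceil w_1/2\rceil$ and $t+w+b=v+w_1$, counting only inspections in $(t,t+w]$. The list bound still holds. Indeed, whatever the band states at time $v$, each idle probability after time $v+w_1/4$ is at most $p+e^{-\gamma w_1/4}$.

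Each band is inspected with gaps $d\le W$, and its gaps in this period sum to at least $w-W$. Since $\nu$ is convex and $W\ge N$, we have $\nu(0)-\nu(d)\ge\lambda d/W$. The useful mass is therefore at least
$$e^{-\gamma b}N\lambda\,\frac{w-W}{W}=\Omega(\gamma w_1/B)\to\infty .$$
Lemma 3(b) proves the claim.

Consequently, $V(t)$ has a geometric tail uniformly in $t$, and $S_{w+w_1}\le S_w/2$. Combining this with (13) and $\lambda w_1\ge\ell^8/3$ gives
$$\sum_{w\ge1}S_{b+w}\le\frac{e^{2\delta}}{\lambda}\exp(-e^{-2\delta}L)+O(w_1\gamma^\kappa).$$
If $L\le3\ell$, then $\delta L\to0$ and the first term is $(1+o(1))D$. If $L>3\ell$, that term is $o(1)$. The factor $\ell^8$ in $w_1$ is absorbed by applying (13) with a slightly larger admissible $\kappa$. Thus

$$\sum_{w\ge1}S_{b+w}\le(1+o(1))D+o(1)+O(\gamma^{\kappa-1}). \tag{15}$$

### Step 4: Blocked slots

Call a slot *blocked* if an update is due but no transmission occurs. We show that, in part (b), the long-run expected frequency of blocked slots is rare. There are five possible causes.

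*Audits.* These occupy a fraction $H/R$ of the slots, which is rare.

*Attempts that find a busy band.* Each can be charged to a distinct return of a PU. Their frequency is at most $N\alpha p=O(\gamma\ell^2)$.

*An empty list.* In this case no token revealed in an earlier slot is still alive. By (12) and Lemma 3(b), the probability is at most $e^{-(x-o(1))L}$. This is rare because $c>0$.

*Alert rounds.* These occur only under the adaptive rule. For a round starting at $t_0$, let $K$ count the tokens that were revealed before the preceding audit and end after $t_0$. Its mass $Q$ satisfies
$$Q\ge M_0-H\nu(0)=M_0-o(1).$$
By (12) and Lemma 3(b), $K\ge(1-\varepsilon/2)Q\ge(1-\varepsilon)M_0$ except with rare probability.

The probability that some band has two tokens covering $t_0$ is at most $N\nu(0)^2$, which is rare. If no band does, and the list has at most $H$ bands, then the audit finds $Y\ge K$ idle bands. The round is then a cruise round.

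*The cap of a cruise frame.* Let $n=\lfloor(1-x)B\rfloor-H$. Frames containing an attempt that finds a busy band have frequency at most $BN\alpha p$, which is rare. In any other frame, reaching the cap requires $n$ transmissions.

Apply Hoeffding's inequality to the transmission outcomes and to the thresholds, whose range has length at most one. Except with negligible probability $e^{-\Omega(B^{1/3})}$, the first $n-1$ transmissions give at least $k=\lfloor qn-B^{2/3}\rfloor$ deliveries, and the waits $\Gamma-1$ after the first $k$ deliveries total at least $k(1-f)/(qf)-B^{2/3}$. The $n$ transmissions then take at least $(1-o(1))n/f$ slots. This exceeds $B$, because $f\le1-x-\varepsilon$.

### Step 5: Frequency and average AoI

Delete the blocked slots. The remaining slots evolve exactly as the ideal threshold system of Lemma 1(a), since transmission outcomes are independent with success probability $q$. The transmission frequency is therefore at most $f$. In part (b), Step 4 shows that it is at least $f-o(1)$, which proves the throughput claim.

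Call a slot *delayed* if some slot since the last delivery, up to and including itself, is blocked. At a slot that is not delayed, the AoI equals the AoI at the corresponding step of the ideal system. These slots contribute at most $G(f)$ to $\bar\Delta$.

At a delayed slot, $\Delta=\Gamma+V$ with $V\ge0$. Lemma 1(a) gives $\Gamma\le4G(f)$. Delayed slots with $V\ge b$ therefore contribute at most

$$\big(4G(f)+b\big)S_b+\sum_{w\ge1}S_{b+w}. \tag{16}$$

In part (a), $S_b\to0$ by (13), and $b=o(D)$ because $c<1$. In part (b), $S_b$ is rare. In both parts, the first term of (16) is $o(G(f)+D)$, and the second is bounded by (15).

It remains to treat delayed slots with $V<b$. In part (a), each interval between deliveries contains at most $b$ of them. At each, the AoI is at most the elapsed length of that interval. Their contribution is thus at most $b=o(D)$.

In part (b), each such slot has a blocked slot among the last $b$ slots, and its AoI is at most $4G(f)+b$. By Step 4, their contribution is $o(G(f))$.

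Adding the contributions, and taking $\kappa>1$ in part (a), proves the theorem. ∎
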